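# Asynchronous Local Deployment of Certified Redesigns in Linear Networks: A Model-Based Handover and a Parity Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a distributed controller of a linear network can be replaced by an arbitrary redesign when operators act asynchronously and only the old and new gains are certified. This is always possible if each operator knows its own current dynamics and may simulate a copy of them with its neighbors. An explicit handover, synchronized only between neighbors, preserves exponential stability, the inherited cost bound, and the disturbance gain common to the certificates. It applies on every graph and through any number of permanent changes covered by the certificates. Each redesign takes $O(\kappa^2L/\epsilon)$ local steps, where $\kappa$ and $\epsilon$ are the conditioning and margin of the certificates and $L$ bounds the data. The order in $L/\epsilon$ is optimal for schemes whose only coordination keeps neighbors within one step. Knowledge of the dynamics cannot be dropped in general. For a ring with two possible operating conditions, we construct two controllers that both stabilize both conditions but are separated by a parity obstruction. Every route between them through linear time-invariant controllers of any order, with bounded range, closed-loop norm, and overshoot in both conditions, contains a step at which a fixed fraction of all operators switch together.

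## I. Introduction

A recommender and its users form a large feedback network. Its controller is shared among operators, each responsible for a group of users, and it must be revised as interactions and objectives change. Since operators do not act simultaneously, a revision exposes the network to mixtures of old and new gains.

Mariano and Frasca [1] certify these mixtures by repairing an inherited quadratic storage and admitting changes against its dissipation margin. Their test is sufficient and may reject a change. The inherited certificate is not renewed after permanent changes, and the rate condition for evolving updates is a sum over all operators. This leaves a basic question: can asynchronous local updates reach every certified redesign? There are two difficulties. Mixtures of two stabilizing gains may be unstable, in which case no repair exists. Moreover, any auxiliary architecture introduced to protect the transition must itself be started and stopped asynchronously.

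Existing results avoid at least one of these difficulties. Youla-based switching and interpolation [2], [3], including interpolation with an $H_\infty$ guarantee [4], connect stabilizing controllers through a scheduling signal shared by the whole controller. System responses can be switched column by column once a system-level realization runs on the entire network [5]. Retrofit control [6] and plug-and-play internal-model control [7] add local controllers to a baseline loop that is assumed to remain stable. Distributed bumpless transfer [8] computes local state resets for a synchronous switch. To our knowledge, no earlier result exchanges two arbitrary distributed controllers asynchronously with guarantees independent of the network, or shows that such an exchange can be impossible at every controller order.

We prove both statements. In the handover of Theorem 1, operators that know their own dynamics gradually start a simulated twin under the new gain, rotate the roles of plant and twin, and then stop the twin. No admission test is applied to mixed configurations, and the certificates, which may be dense, enter the protocol only through scalar constants. For fixed data, a local redesign involves only nearby operators (Corollary 1). Theorem 2 shows that a single unknown bit in the plant can obstruct every deployment that proceeds by local or gradual changes of uniformly safe linear time-invariant controllers.

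Several ingredients come from other fields. The neighbor rule is Awerbuch's synchronizer [9], and the rotation is the standard homotopy that exchanges two summands in K-theory [10]. The storage uses IMS localization [11], and the damping profile resembles the absorbing layers of [12]. The obstruction is a spatial form of parity interlacing [13], [14]. Its construction is modeled on the alternating pairings of Kitaev's chain [15], and its proof uses a covering argument in the manner of Angluin [16].

Section II states the problem. Section III constructs and certifies the handover, and Section IV proves the obstruction. Section V gives an example with a lower bound on the number of steps, and Section VI concludes.

*Notation.* Norms are Euclidean or induced, $[X,Y]=XY-YX$, and $\mathbb N$ contains zero. The map $\operatorname{clip}_{[a,b]}$ is the projection onto $[a,b]$. A scalar function of the operators is identified with the diagonal matrix that multiplies each operator's coordinates by its value. The symbol $O(a)$ denotes a quantity bounded by an absolute constant times $a$.

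## II. Model, information architecture, and redesigns

This section describes the network, the certified gains to be deployed, and the coordination available to the operators.

### A. Dynamics and cost function

The operators $b\in\mathcal B$ are the vertices of a finite undirected graph, with no restriction on size, degree, or growth. All vectors are partitioned among the operators. A matrix has *range* $r$ if its block $(b,d)$ vanishes whenever $\operatorname{dist}(b,d)>r$. The plant and stage cost are
$$
\dot z=A(t)z+Bw+Gv,\qquad \ell(z,w)=\operatorname{col}(z,w)^\top S(t)\operatorname{col}(z,w), \tag{1}
$$
where $w$ is the control and $v$ is a disturbance. The matrices $B$ and $G$ have range zero. The matrices $A(t)$ and $S(t)\succeq0$ have range one and are measurable in $t$. Under $w=-Fz$, the cost matrix is
$$W(F;S)=\operatorname{col}(I,-F)^\top S\operatorname{col}(I,-F).$$
The recommendation model of [1] is the case $B=I$, $v=0$, with operators adjacent whenever the dynamics, cost, or gains couple them.

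### B. The redesigns and their certificates

Let $F_0,F_1,\dots$ be gains of range one, where $F_0$ is inherited. A finite sequence is extended by repeating its last element. Each $F_c$ comes with a nonempty declared set $\mathcal D_c$ of data $(A,S)$ of the form above.

**Assumption 1.** There are constants $L\ge\epsilon>0$, $\kappa\ge1$, and $f,\beta\ge0$ such that, for all $c$ and all declared or actual data,
$$\|A\|\le L,\qquad \|BF_c\|\le L,\qquad \|F_c\|\le f,\qquad (1+f^2)\|S\|\le L.$$
For each $c$ there is $P_c$ with $I\preceq P_c\preceq\kappa I$ such that
$$
2x^\top P_c\big((A-BF_c)x+Gv\big)+x^\top W(F_c;S)x\le\beta^2\|v\|^2-\epsilon\|x\|^2 \tag{2}
$$
for all $x$, $v$, and $(A,S)\in\mathcal D_c$.

For $G=0$ and $\beta=0$, this is a stability and cost certificate of the kind used in [1], up to scaling. No closeness is assumed between successive gains or storages. For a fixed plant, the strict bounded real lemma supplies such certificates, after a common scaling, for any two stabilizing gains and any level above both closed-loop $H_\infty$ norms.

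Output feedback is included, because the handover uses $z$ only through the products $F_cz$. Dynamic controllers with range-one realizations are included by appending their states to the plant as integrators, padding with decoupled stable states if the orders differ.

### C. Progress and the deployment problem

Fix an integer $m$. Each operator has a *progress* $\theta_b(t)$, initially zero, and passes from $F_c$ to $F_{c+1}$ while $\theta_b$ goes from $4mc$ to $4m(c+1)$. It follows three rules.

- **(R1) Wait.** At integer progress $k$, wait until every neighbor has reported progress at least $k$.
- **(R2) Ramp.** Increase $\theta_b$ to $k+1$ at speed at most $L$, with arbitrary pauses.
- **(R3) Report.** Send the value $k+1$ to the neighbors.

If $\theta_b\in(k,k+1]$, all neighbors have progress at least $k$. Hence, however the reports are delayed, duplicated, or lost,
$$
\theta_b\ge0,\qquad |\dot\theta_b|\le L,\qquad |\theta_b-\theta_d|\le1\quad\text{for adjacent } b,d. \tag{3}
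$$
We call any Lipschitz progress satisfying (3) *admissible*, whether or not it is monotone.

**Assumption 2.** Each operator knows its own block rows of $A(t)$, of $B$, and of the two gains it is exchanging. For every $t$ and $c$, some $(A',S')\in\mathcal D_c$ has the same block rows as $(A(t),S(t))$ at all operators with $|\theta_b(t)-4mc|<4m$.

When the sets are declared operator by operator, the second condition asks each operator to keep its data within the two ranges of its current handover. The data may vary arbitrarily fast and may leave earlier ranges permanently.

*Problem.* Find a control law that uses only neighbors' signals, applies the rows of $F_c$ whenever $\theta_b=4mc$, and retains a certificate of the form (2) along every admissible progress, with $m$ independent of the network.

## III. Twin handover and the assembled certificate

We first define the law. A rotation of coordinates then splits the closed loop into two almost independent channels, and we construct a storage for each channel.

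### A. The handover law

Each operator holds a *twin* state $\xi_b$ of the same dimension as $z_b$. Twin states are exchanged between neighbors without delay, like the feedback measurements. An operator is *idle* if $\theta_b\in4m\mathbb N$. Let $\Pi$ be the diagonal projector that removes the idle operators, and set $\bar\xi=\Pi\xi$.

Fix $\Lambda\in[8,m]$. Writing $\theta_b=4mc+\sigma$ with $0\le\sigma<4m$, define
$$
\phi_b=\frac\pi2\operatorname{clip}_{[0,1]}\Big(\frac\sigma m-\frac32\Big),\qquad
\gamma_b=L\Lambda^2\Big(\frac1{\operatorname{clip}_{[\Lambda,m]}\min\{\sigma,4m-\sigma\}}-\frac1m\Big).
$$
With $\lambda_b=\sin^2\phi_b$, $\mu_b=\sin\phi_b\cos\phi_b$, and $\Delta F=F_{c+1}-F_c$, the law is
$$
\begin{aligned}
w_b&=-\big[(F_c+\lambda_b\Delta F)z+\mu_b\Delta F\,\bar\xi\big]_b,\\
\hat w_b&=-\big[\mu_b\Delta F\,z+(F_{c+1}-\lambda_b\Delta F)\bar\xi\big]_b,\\
\dot\xi&=\Pi\big(A(t)\bar\xi+B\hat w\big)-\gamma\xi .
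\end{aligned} \tag{4}
$$
The first line is an ordinary gain ramp plus a correction from the twin. The damping $\gamma_b$ is removed during the first $m$ steps and restored during the last $m$. An idle operator applies exactly its rows of $F_c$, and its twin is disconnected.

### B. Rotated coordinates

The following standard estimate is the reason no assumption on the graph is needed.

**Lemma 1.** If $X$ has range $r$ and a real function $\chi$ satisfies $|\chi_b-\chi_d|\le\eta$ on edges, then $\|[\chi,X]\|\le r\eta\|X\|$.

*Proof:* Bernstein's inequality [17] states that an entire function of exponential type $\tau$, bounded by $K$ on the real line, has derivative bounded there by $\tau K$. For unit vectors $a,a'$, the function $t\mapsto a^*e^{\mathrm it\chi}Xe^{-\mathrm it\chi}a'$ has frequencies in $[-r\eta,r\eta]$ and is bounded by $\|X\|$. Differentiate it at zero. $\square$

Let $\varphi_b=c\pi/2+\phi_b$, which is a $\pi/(2m)$-Lipschitz function of $\theta_b$. Define two *channels* $p\in\{0,1\}$ by
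$$
\mathsf R=\begin{bmatrix}\cos\varphi&-\sin\varphi\\ \sin\varphi&\cos\varphi\end{bmatrix},\qquad
x=\begin{bmatrix}x^0\\x^1\end{bmatrix}=\mathsf R\begin{bmatrix}z\\ \xi\end{bmatrix},\qquad
\begin{bmatrix}v^0\\v^1\end{bmatrix}=\mathsf R\begin{bmatrix}v\\0\end{bmatrix}.
$$
Channel $p$ carries the gains whose index has parity $p$. Its gain $F^p$ has the rows of $F_c$, for $c\equiv p\pmod2$, at the operators with $\theta_b\in[4m(c-1),4m(c+1))$. The endpoints of these intervals are the *junctions* of the channel. Let $\Pi^p$ remove the operators whose progress is a junction, and set
$$
\delta^p(\theta)=\operatorname{clip}_{[\Lambda,m]}\operatorname{dist}(\theta,\text{junctions of }p),\qquad
\gamma^p=L\Lambda^2\Big(\frac1{\delta^p}-\frac1m\Big),
$$
$$
M^p=\Pi^p(A-BF^p)\Pi^p,\qquad W^p=\Pi^pW(F^p;S)\Pi^p .
$$

**Lemma 2.** Under Assumption 1 and (3), $\|M^p\|$ and $\|W^p\|$ are $O(L)$, and the closed loop (1), (4) satisfies
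$$
\dot x^p=(M^p-\gamma^p)x^p+Gv^p+e^p,\qquad \|e^p\|=O(L/m)\|x\|, \tag{5}
$$
$$
\ell(z,w)\le\sum_p (x^p)^\top W^px^p+O(L/m)\|x\|^2. \tag{6}
$$

*Proof:* By (3), each operator is read by rows from at most two of the gains that make up $F^p$. Hence $\|F^p\|\le\sqrt2f$ and $\|BF^p\|\le\sqrt2L$, which gives the norm bounds.

If $|\theta_b-4mc|\le m$, then $\varphi_b=c\pi/2$, so $\xi_b=\pm x^p_b$ for the channel $p$ that has $4mc$ as a junction. At all other progress values there is neither damping nor projection. Therefore
$$
\mathsf R\operatorname{diag}(I,\Pi)\mathsf R^\top=\operatorname{diag}(\Pi^0,\Pi^1),\qquad
\mathsf R\operatorname{diag}(0,\gamma)\mathsf R^\top=\operatorname{diag}(\gamma^0,\gamma^1).
$$
Set $\operatorname{col}(w^0,w^1)=\mathsf R\operatorname{col}(w,\hat w)$. The first two lines of (4) are equivalent to
$$
w^0=-\cos\varphi\,F^0z+\sin\varphi\,F^0\bar\xi,\qquad w^1=-\sin\varphi\,F^1z-\cos\varphi\,F^1\bar\xi .
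$$
Commuting the sine and cosine past $F^p$ gives $w^p=-F^p\Pi^px^p+\tilde w^p$. By Lemma 1, $\|\tilde w^p\|=O(f/m)\|x\|$ and $\|B\tilde w^p\|=O(L/m)\|x\|$.

Now differentiate $x$. The rotation commutes with $B$ and $G$, while $[\mathsf R,\operatorname{diag}(A,A)]$ and $\dot{\mathsf R}$ have norm $O(L/m)$. This proves (5).

Finally, $S\succeq0$ and Lemma 1 applied to $S$ give
$$
\ell(z,w)\le\ell(z,w)+\ell(\bar\xi,\hat w)\le\sum_p\ell(\Pi^px^p,w^p)+O(L/m)\|x\|^2 .
$$
Dropping $\tilde w^p$ changes the sum by $O(L/m)\|x\|^2$, which proves (6). $\square$

### C. A storage for one channel

Within a channel, different gains meet only at the junctions, where the damping is strong. Nonuniform damping can itself violate a coupled certificate, so we localize to windows of progress on which it is almost constant.

Fix $p$, write $\delta=\delta^p$, and set $u(\theta)=\Lambda\int_0^\theta ds/\delta(s)$. For $j\in\mathbb N$, let
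$$
\psi_j(\theta)=\begin{cases}\cos\frac\pi2\big(u(\theta)-j\big),&|u(\theta)-j|\le1,\\0,&\text{otherwise,}\end{cases}
$$
so that $\sum_j\psi_j^2=1$ for $\theta\ge0$. Let $\delta_j$, $\gamma_j$, and $c(j)$ be the values of $\delta$, of $\gamma^p$, and of the channel's gain index at the progress $u^{-1}(j)$. With $\Psi_j=\operatorname{diag}(\psi_j(\theta_b))$, define
$$
V^p=\sum_j(\Psi_jx^p)^\top P_{c(j)}(\Psi_jx^p). \tag{7}
$$
Then $\|x^p\|^2\le V^p\le\kappa\|x^p\|^2$.

**Lemma 3.** Let Assumptions 1–2 and (3) hold. There is an absolute constant $C_1\ge8$ such that, if $m\ge\Lambda\ge C_1\kappa$, then along (5)
$$
\dot V^p+(x^p)^\top W^px^p\le\beta^2\|v^p\|^2-\Big(\epsilon-\frac{2L\Lambda^2}m\Big)\|x^p\|^2+2\kappa\|x^p\|\|e^p\|.
$$

*Proof:* Since $\delta$ is 1-Lipschitz, $|d\log\delta/du|\le1/\Lambda$. Thus
$$
\delta_j/2\le\delta(\theta)\le2\delta_j\qquad\text{whenever } |u(\theta)-j|\le4. \tag{8}
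$$
It follows that $\psi_j$ is $(\pi\Lambda/\delta_j)$-Lipschitz. On its support,
$$|\gamma^p-\gamma_j|\le L\Lambda^2(e^{1/\Lambda}-1)/\delta_j\le2L\Lambda/\delta_j.$$
Let $\mathcal S_j=\{b:|u(\theta_b)-j|<4\}$. Since $u'\le1$, this set contains every operator within three hops of the support of $\Psi_j$. Each operator belongs to at most eight such sets.

Fix a time. Take $(A',S')\in\mathcal D_{c(j)}$ from Assumption 2, and put $M_j=A'-BF_{c(j)}$ and $W_j=W(F_{c(j)};S')$. We claim that
$$
\|\Psi_j(M^p-M_j)\|+\|\Psi_j(W^p-W_j)\|=O(L\Lambda/\delta_j). \tag{9}
$$
Suppose first that the support of $\psi_j$ is at distance greater than three from the junctions. Then every operator within three hops of the support of $\Psi_j$ satisfies $|\theta_b-4mc(j)|<4m$. These operators use $F_{c(j)}$, have the rows of $(A',S')$, and are kept by $\Pi^p$, so the left side of (9) vanishes. Otherwise $\delta=\Lambda$ somewhere on the support of $\psi_j$. Then $\delta_j\le2\Lambda$, and (9) holds because all four matrices have norm $O(L)$.

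For $y_j=\Psi_jx^p$ we have
$$
\dot y_j=(M_j-\gamma_jI)y_j+G\Psi_jv^p+\Psi_je^p+E_jx^p,\qquad
(x^p)^\top W^px^p=\sum_jy_j^\top(W_jy_j+E_j'x^p),
$$
where
$$
\begin{aligned}
E_j&=\Psi_j(M^p-M_j)+[\Psi_j,M_j]+\dot\Psi_j-\Psi_j(\gamma^p-\gamma_jI),\\
E'_j&=\Psi_j(W^p-W_j)+[\Psi_j,W_j].
\end{aligned}
$$
Both matrices have zero columns outside $\mathcal S_j$. By (3), (9), and Lemma 1, both have norm $O(L\Lambda/\delta_j)$. Apply (2) to each pair $(y_j,\Psi_jv^p)$, and use $\gamma_j\ge0$ and $P_{c(j)}\succeq I$. For an absolute constant $C$, this gives
$$
\begin{aligned}
\dot V^p+(x^p)^\top W^px^p\le{}&\beta^2\|v^p\|^2-\epsilon\|x^p\|^2+2\kappa\|x^p\|\|e^p\|\\
&-2\sum_j\gamma_j\|y_j\|^2+C\kappa L\Lambda\sum_j\frac{\|x^p_{\mathcal S_j}\|^2}{\delta_j}.
\end{aligned}
$$
Set $D=\sum_b\|x_b^p\|^2/\delta(\theta_b)$. By (8),
$$
\sum_j\frac{\|x^p_{\mathcal S_j}\|^2}{\delta_j}\le16D,\qquad
2\sum_j\gamma_j\|y_j\|^2\ge L\Lambda^2D-\frac{2L\Lambda^2}m\|x^p\|^2 .
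$$
For $\Lambda\ge16C\kappa$, the terms containing $D$ have a nonpositive sum. $\square$

### D. The assembled certificate

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Under Assumptions 1–2, choose $\Lambda=C_0\kappa$ and $m\ge6L\Lambda^2/\epsilon$. For every admissible progress, the storage $V=V^0+V^1$ of the closed loop (1), (4), with state $X=\operatorname{col}(z,\xi)$, satisfies
$$
\|X\|^2\le V\le\kappa\|X\|^2,\qquad \dot V+\ell(z,w)\le\beta^2\|v\|^2-\frac\epsilon2\|X\|^2 \tag{10}
$$
at almost every time, for all values of $X$ and $v$. Consequently:

(i) If $v=0$, then $\|X(t)\|\le\sqrt\kappa\,e^{-\epsilon(t-s)/(4\kappa)}\|X(s)\|$ for all $t\ge s\ge0$.

(ii) If $\theta(0)=0$ and $\xi(0)=0$, then over the entire sequence of redesigns
$$
\int_0^\infty\ell(z,w)\,dt\le z(0)^\top P_0z(0)+\beta^2\int_0^\infty\|v\|^2\,dt .
$$

*Proof:* The rotation is orthogonal, so $\|x\|=\|X\|$ and $\|v^0\|^2+\|v^1\|^2=\|v\|^2$. Take $C_0\ge C_1$, sum Lemma 3 over $p$, and use (5)–(6). The remaining margin is at least
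$$\epsilon-2L\Lambda^2/m-O(\kappa L/m).$$
For large $C_0$, this is at least $\epsilon-3L\Lambda^2/m\ge\epsilon/2$, which proves (10). Since $\ell\ge0$, claim (i) follows from $\dot V\le-\epsilon V/(2\kappa)$. For (ii), note that $V(0)=z(0)^\top P_0z(0)$ and integrate. $\square$

The constants do not deteriorate with the number of operators or redesigns. Distant operators may be several redesigns apart, and the guarantees persist if some operator stops advancing forever. If each enabled step is completed and its report delivered within time $\tau$, induction on the steps shows that a redesign takes at most $4m\tau$, whatever the diameter of the graph. Once all operators rest at $4mc$, the twin is disconnected and $(F_c,P_c)$ has replaced the inherited pair.

A redesign confined to one region need not involve the rest of the network.

**Corollary 1.** In the setting of Theorem 1, let the data be constant and lie in $\mathcal D_0\cap\mathcal D_1$, and let the rows of $F_1-F_0$ vanish outside a set $\mathcal Z$ of operators. Then $F_1$ can be deployed in $4m$ steps while every operator with $\rho_b:=\operatorname{dist}(b,\mathcal Z)\ge5m$ remains idle. Some storage satisfies (10) with $\epsilon/3$ in place of $\epsilon/2$.

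*Proof:* The operators with $\rho_b<5m$ follow (R1)–(R3) among themselves up to progress $4m$. Put
$$\theta'_b=\min\{\theta_b,\ 4m-\theta_b,\ m,\ 5m-\rho_b\}$$
for these operators, and $\theta'_b=0$ for the others. Operators in $\mathcal Z$ use $\theta_b$ in (4), and all others use $\theta_b'$. Also define
$$\theta''_b=\min\Big\{4m,\ \min_{d:\,\rho_d\le3m}\big(\theta_d+\operatorname{dist}(b,d)\big)\Big\}.$$
Both $\theta'$ and $\theta''$ are admissible on the whole graph. Moreover $\theta''=\theta$ where $\rho\le3m$, because a shortest path of length less than $4m$ between two such operators contains only participants.

Outside $\mathcal Z$, the law (4) depends on the progress only through $\min\{\theta_b,4m-\theta_b,m\}$. Hence the closed-loop and cost matrices have the rows generated by $\theta''$ where $\rho\le2m$, and the rows generated by $\theta'$ where $\rho\ge m$.

Let $V'$ and $V''$ be the corresponding storages, set $\omega_b=\frac\pi2\operatorname{clip}_{[0,1]}(\rho_b/m-1)$, and use the storage $V''(\cos\omega\,X)+V'(\sin\omega\,X)$. The cutoffs commute with the damping and with $G$. By Lemma 1, their commutators with the rest of the closed-loop and cost matrices are $O(L/m)$. Adding the two inequalities (10) therefore loses a margin $O(\kappa L/m)$, which is at most $\epsilon/6$ for large $C_0$. $\square$

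## IV. Deployment under an undetected operating condition

The twin must reproduce the plant. By (10), a model error of norm at most $\epsilon/(8\kappa)$ in the last line of (4) still leaves a margin $\epsilon/4$. We now show that a larger uncertainty can prevent local deployment, even though both the old and the new controller tolerate it.

### A. Two conditions and two controllers

Place $n$ operators on a ring. Each serves one user with two topics, so $z_b,w_b\in\mathbb R^2$. The whole network is in one of two constant conditions, unknown to the operators:
$$
\nu=0:\quad \dot z=-z+w,\qquad\qquad \nu=1:\quad \dot z=-3z+2w. \tag{11}
$$
The transfer functions $g_0=1/(s+1)$ and $g_1=2/(s+3)$ have the difference
$$h(s)=g_1(s)-g_0(s)=\frac{s-1}{(s+1)(s+3)}.$$

A *configuration of range $r$* is a real controller
$$\dot\zeta=A_K\zeta+B_Kz,\qquad w=C_K\zeta+D_Kz,$$
whose four matrices have range $r\ge1$. Each operator may hold any finite number of states. Let $M_\nu(K)$ be the closed-loop matrix in condition $\nu$. For $L,\Omega\ge1$, the configuration is *$(r,L,\Omega)$-safe* if
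$$
\|M_\nu(K)\|\le L,\qquad \sup_{t\ge0}\|e^{M_\nu(K)t}\|\le\Omega,\qquad \nu=0,1.
$$
A separate certificate of conditioning $\kappa$ for each condition gives the second bound with $\Omega=\sqrt\kappa$.

The first controller, $K_{\rm dec}$, is $w=-\alpha z$ for a fixed $\alpha\ge0$. It stabilizes both conditions. This family includes the LQR gain of either condition for scalar state and input weights.

To define the second controller, let
$$
J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad T(s)=\big((s+1)I+2J\big)^2\big((s+1)I-2J\big)^{-2}.
$$
Both $T$ and $T^{-1}$ have poles only at $-1\pm2\mathrm i$, and $T(1)=-I$, $T(\infty)=I$. Write $(b,1)$ and $(b,2)$ for the coordinates of operator $b$. Let $U_{\rm in}$ apply $T$ to each pair $((b,1),(b,2))$, and let $U_{\rm out}$ apply $T$ to each pair $((b,2),(b+1,1))$.

The product $U=U_{\rm out}U_{\rm in}$ equals $I$ at $s=1$ and at $s=\infty$. Therefore $Y=(U-I)/h$ is proper, stable, and of range one. The *twisted* controller $K_{\rm tw}$ is
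$$
\dot{\hat z}_b=-\hat z_b+w_b,\qquad w_b=-\big[Y(s)(z-\hat z)\big]_b, \tag{12}
$$
where every operator uses the same minimal realization of its block row of $Y$. Neighbors exchange only the innovations $z_b-\hat z_b$.

**Lemma 4.** There is a constant $C$, independent of $n$, such that $\|M_\nu(K_{\rm tw})\|\le C$ and $\|e^{M_\nu(K_{\rm tw})t}\|\le Ce^{-t/2}$ for $\nu=0,1$ and $t\ge0$.

*Proof:* Up to initial-condition terms, $z-\hat z=\nu hw$. Solving the loop therefore requires only $(I+\nu hY)^{-1}$, which equals $I$ or $U_{\rm in}^{-1}U_{\rm out}^{-1}$. The closed-loop resolvent is thus a sum of a fixed number of powers of the ring shift, with rational coefficients that do not depend on $n$ and have poles in $\operatorname{Re}s\le-1$. Inverting the Laplace transform gives the decay bound. The matrix $M_\nu(K_{\rm tw})$ has three fixed block diagonals, which gives the norm bound. $\square$

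### B. Instability of interfaces

The two controllers cannot coexist on the ring, whatever is placed between them. In the next statement, the two outermost twisted operators may receive any linear function of their outer neighbor's state in place of its innovation.

**Lemma 5.** In a configuration $K$ of range $r$, suppose that $r$ consecutive operators run $K_{\rm dec}$ and that $2r+2$ other consecutive operators run $K_{\rm tw}$. Then $M_0(K)$ or $M_1(K)$ has a real eigenvalue $s\ge1$.

*Proof:* Suppose not. In condition 0, feed the controller with $z+y$ instead of $z$, and let $-\tilde Y$ be the transfer matrix from $y$ to $w$. It is real, proper, and has no pole in $[1,\infty)$. Hence $\tilde U=I+h\tilde Y$ is continuous on $[1,\infty]$ and equals $I$ at both ends.

The matrix $\tilde U(s)$ is invertible on this interval. Indeed, suppose that $\tilde U(s)w=0$ with $w\ne0$. The exponential response to $y=h(s)we^{st}$ then has control $we^{st}$ and measurement $g_1(s)we^{st}$. This measurement and the controller state form a nonzero mode of $M_1(K)$ with eigenvalue $s$.

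The rows of $\tilde U$ at the $r$ decentralized operators involve only their own columns. Deleting these operators therefore leaves an invertible matrix, still denoted $\tilde U$. Number the remaining operators along a path so that the twisted ones are $-r,\dots,r+1$.

At a twisted operator, $z_b-\hat z_b$ is unaffected by $y$, so the measured innovation is $y_b$. This has two consequences.

- The rows of $\tilde U$ at operators $0$ and $1$ are those of $U$.
- The rows at operators $b\le-1$ involve only columns $d\le0$. Indeed, operators $b\le-r-1$ can read neither beyond $-1$ nor across the decentralized stretch, and operator $-1$ reads operator $0$ only through $y_0$.

Put $Z=\tilde UU_{\rm in}^{-1}$. Its rows at operators $0$ and $1$ are those of $U_{\rm out}$, and its rows at $b\le-1$ still involve only columns $d\le0$. Let $\mathcal C=\{(0,2),(1,1)\}$, and let $\mathcal L$ consist of $(0,1)$ and all coordinates of the operators $b\le-1$. The rows in $\mathcal C$ are supported in $\mathcal C$, and the rows in $\mathcal L$ are supported in $\mathcal L\cup\mathcal C$. Thus $Z$ is block triangular, and $\det Z_{\mathcal L\mathcal L}$ has no zero on $[1,\infty]$.

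However, $Z(1)=-I$, $Z(\infty)=I$, and $|\mathcal L|$ is odd. The real continuous function $\det Z_{\mathcal L\mathcal L}$ therefore goes from $-1$ to $1$, a contradiction. $\square$

### C. The obstruction to deployment

A deployment could try to avoid Lemma 5 by modifying all operators before any of them reaches the target. The next theorem excludes this as well. Call two configurations *$\eta$-close on an arc* if each operator of the arc has the same number of states in both, and if the principal submatrices of $M_\nu$ on the arc differ by at most $\eta$ in norm for $\nu=0,1$.

**Theorem 2.** For the plant (11), let $H=r\lceil12L\log(4\Omega)\rceil$ and $n\ge8H+1$. Let $K^0,\dots,K^k$ be any finite sequence of $(r,L,\Omega)$-safe configurations with endpoints $K_{\rm tw}$ and $K_{\rm dec}$. Then some consecutive pair $K^{i-1},K^i$ is not $1/(2\Omega)$-close on any arc of $8H+1$ operators. In particular, at least $n/(8H+1)$ operators change their controllers in that single step.

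*Proof:* Suppose that each pair $K^{i-1},K^i$ is close on such an arc, centered at $a_i\in\{0,\dots,n-1\}$. Append the reversed sequence, so that $K^{2k}=K^0$. We lay this closed sequence out along a larger ring, with $6nk$ operators.

Set $q_i=a_i+3ni$ for $1\le i\le2k$, and $q_{2k+1}=q_1+6nk$. Give each operator $b\in[q_i,q_{i+1})$ the controller of operator $b\bmod n$ in $K^i$, connected to the operators at the same relative positions. The state dimensions agree near each seam $q_i$, so this defines a configuration $\tilde K$ of range $r$. Every stretch has more than $2n$ operators. One stretch runs $K_{\rm tw}$ and another runs $K_{\rm dec}$. By Lemma 5, for some $\nu$ the matrix $\tilde M=M_\nu(\tilde K)$ has an eigenvector $X$ with real eigenvalue $s\ge1$.

Choose an arc $\mathcal I$ of $2H+1$ operators that maximizes $\|X_{\mathcal I}\|$. The concentric arc $\mathcal I'$ of $4H+1$ operators satisfies $\|X_{\mathcal I'}\|\le\sqrt2\|X_{\mathcal I}\|$. It lies either in one stretch or within distance $4H$ of one seam. Identify it with its image in the original ring. For some $i$, the principal submatrices of $\tilde M$ and $M_\nu(K^i)$ on $\mathcal I'$ then differ by at most $1/(2\Omega)$.

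Let $M'$ be $M_\nu(K^i)$ with this submatrix replaced by that of $\tilde M$. Then $M'$ has range $r$ and $\|M'\|\le2L$. Grönwall's inequality gives $\|e^{M't}\|\le\Omega e^{t/2}$.

Take $t=2\log(4\Omega)$, and let $\mathsf p$ be the Taylor polynomial of $\lambda\mapsto e^{t\lambda}$ of degree $H/r\ge6Lt$. For arguments of norm at most $2L$, its remainder is bounded by
$$
\sum_{j>H/r}\frac{(2Lt)^j}{j!}\le e^{2eLt-H/r}\le1 .
$$
The matrices $\mathsf p(\tilde M)$ and $\mathsf p(M')$ have range $H$. Their rows in $\mathcal I$ depend only on the common submatrix, so these rows coincide and are supported in $\mathcal I'$. Since $\mathsf p(\tilde M)X=\mathsf p(s)X$, we obtain
$$
16\Omega^2-1=e^t-1\le\mathsf p(1)\le\mathsf p(s)\le\sqrt2\,\|\mathsf p(M')\|\le\sqrt2\,(4\Omega^2+1).
$$
This is false for $\Omega\ge1$. The last claim follows because every arc of $8H+1$ operators must contain an operator that changes. $\square$

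**Corollary 2.** If a sequence of $(r,L,\Omega)$-safe configurations joins $K_{\rm tw}$ and $K_{\rm dec}$, and each step changes at most $a$ operators, then
$$\Omega\ge\tfrac14\exp\Big(\frac{n}{105\,a\,rL}\Big).$$

*Proof:* Either $n<8H+1$ or Theorem 2 applies. In both cases $n/a\le8H+1\le105\,rL\log(4\Omega)$. $\square$

For $n\ge8H+1$, Theorem 2 also excludes a globally synchronized continuous ramp through safe configurations, since such a ramp can be divided into arbitrarily small steps. If the operators are told $\nu$, however, Lemma 4 provides certificates with constants independent of $n$. Theorem 1 then performs the same exchange, for that condition, in a bounded number of local steps.

## V. Illustration and a lower bound

We return to known dynamics. The following example cannot be deployed by simultaneous gain ramps, and it shows that the number of steps in Theorem 1 has the right order in $L/\epsilon$.

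Consider a ring of $2q$ scalar users, $q\ge2$, with $S=0$, $G=0$, and
$$\dot z_b=-z_b+f_bz_{b-1}.$$
Only operators $0$ and $q$ have actuators, and they set their coefficients through $w_b=f_bz_{b-1}$. All other coefficients equal one. The old gain has $(f_0,f_q)=(2,1/3)$, and the new gain has $(f_0,f_q)=(1/3,2)$.

The characteristic equation is $(s+1)^{2q}=f_0f_q$. Both the midpoint $(7/6,7/6)$ and the mixture $(2,2)$ are unstable, so no common storage covers the two changes as one batch.

**Proposition 1.** This example satisfies Assumption 1 with $L=2$, $\kappa=9$, and $\epsilon=1/q$. Consider any scheme in which each operator passes through versions $0,\dots,k$ of a local controller, applies its old rows in version $0$ and its new rows in version $k$, and is constrained only to stay within one version of its neighbors. If every permitted configuration is stable when held, then $k>L/(2\epsilon)$.

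*Proof:* For the old gain, set $p_b=2-b/q$ and $p_{q+b}=9-b/q$ for $0\le b<q$. Young's inequality gives
$$
\frac d{dt}\sum_bp_bz_b^2\le-\sum_b\big(p_b-p_{b+1}f_{b+1}^2\big)z_b^2=-\frac1q\|z\|^2 .
$$
Shifting the weights by $q$ certifies the new gain. If $k\le q$, the assignment of version $\min\{k,\operatorname{dist}(b,0)\}$ to operator $b$ is permitted. It gives $f_0=f_q=2$, which is unstable. Hence $k>q=L/(2\epsilon)$. $\square$

For fixed $\kappa\ge9$, the worst-case number of neighbor-synchronized steps is therefore $\Theta(L/\epsilon)$.

## VI. Conclusion

When operators know their own dynamics and can simulate them, certificates for the successive designs suffice for asynchronous deployment on any graph. The handover retains the cost bound, the disturbance gain, and half of the margin through any number of covered permanent changes. With an undetected operating condition, two controllers that are each uniformly stabilizing can instead be separated by a parity that no local or gradual sequence of uniformly safe linear time-invariant configurations can change. Identifying the condition can thus decide which controllers are reachable.

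The certificates of the individual designs are taken as given, and we have not optimized the constant $C_0$ or the dependence on $\kappa$. The obstruction concerns configurations that must remain safe when held, so it does not exclude adaptive, nonlinear, or tightly timed schemes. A classification of the uncertainty sets and graphs that admit such obstructions remains open.
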